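\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\U}{\mathcal U}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{How much efficiency can an outlyingness induced winsorized mean lose?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outlyingness induced winsorized mean moves every observation into the interval $\mathrm{Med}\pm\beta\,\mathrm{MAD}$ and then averages. It has the best possible breakdown point and is efficient at several standard models. We ask how much worse than the sample mean it can be.

We find the exact worst-case ratio $K(\beta)$ of the two asymptotic variances over all symmetric unimodal distributions. It satisfies $K(\beta)-1\sim3/(4\beta^2)$, and at $\beta=3$ it already improves on the Hodges--Lehmann guarantee. The same number gives the sharp leading constant of a finite sample sub-Gaussian bound that allows contamination up to $50\%$. Iterating the winsorization, which gives Huber's estimator, leaves a worst-case ratio above $1.106$ for every $\beta$.

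We then minimize the worst-case excess variance when the influence of a point is limited to $\gamma$ MADs. The minimum has order $\gamma^{-3}$ for M-estimators with MAD scale and order $\gamma^5e^{-2\gamma}$ for fixed averages of winsorized means. Over all regular estimators it is $\exp\{-(z^2/2+o(1))\gamma^2\}$, where $z$ is the upper normal quartile. A data-driven combination of winsorized means attains this exponent.

\medskip\noindent\textbf{Key words and phrases:} winsorized mean, guaranteed efficiency, gross-error sensitivity, sub-Gaussian performance, breakdown point.

\medskip\noindent\textbf{Running title:} Worst-case efficiency of a winsorized mean.
\end{abstract}

\section{Introduction}

Anscombe (1960) compared protection against outliers to insurance, with a premium paid in efficiency on clean data. For some classical estimators the largest possible premium is known. The Hodges--Lehmann estimator, for example, never has efficiency below $0.864$ relative to the sample mean. Winsorizing fares badly by this standard. Bickel (1965) showed that over symmetric unimodal distributions the quantile-based winsorized mean has minimum efficiency $1/3$, however small the winsorized proportion.

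Wu and Zuo (2009) and Zuo (2021) winsorize by outlyingness instead. Let $m_n$ be the sample median, $s_n$ the median of the absolute deviations from it (MAD, with no normalizing factor), and $\psi_\beta(x)=\max\{-\beta,\min\{x,\beta\}\}$. The estimator is
\begin{equation}\label{T}
T_\beta(F_n)=m_n+\frac{s_n}{n}\sum_{i=1}^n\psi_\beta\Big(\frac{X_i-m_n}{s_n}\Big),
\end{equation}
with $T_\beta=m_n$ if $s_n=0$. It is affine equivariant, is computable in linear time, and has the best possible replacement breakdown point, $\lfloor(n+1)/2\rfloor/n$. Its efficiency has been evaluated at particular distributions. Does it carry a guarantee for all of them?

Let $\U$ be the class of distributions $F$ with finite variance $\sigma^2$ and a density $f$ that is symmetric about some $\theta$ and nonincreasing on $(\theta,\infty)$. Let $s$ be the MAD of $F$. Call an affine equivariant estimator $T$ \emph{regular} if at every $F\in\U$
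\[
T(F_n)-\theta=\frac1n\sum_{i=1}^n\mathrm{IF}(X_i;F)+o_P(n^{-1/2})
\]
for a centered influence function with $V(T,F):=E\,\mathrm{IF}(X;F)^2<\infty$.

\head{Definition 1.1} The \emph{worst-case variance ratio} and the \emph{sensitivity} of $T$ are
\[
K(T)=\sup_{F\in\U}\frac{V(T,F)}{\sigma^2},\qquad
\Gamma(T)=\sup_{F\in\U}\sup_x\frac{|\mathrm{IF}(x;F)|}{s}.
\]
Thus $1/K$ is the guaranteed efficiency, and $\Gamma$ is the gross-error sensitivity of Hampel (1974) in MAD units. We obtain four results.

\head{(i) The exact guarantee.} Theorem 4.1 gives $K(T_\beta)$ and a least favorable distribution for every $\beta$.

\head{(ii) Sub-Gaussian performance.} Theorem 4.2 is a finite sample deviation bound on $\U$ with the sharp leading constant $\sqrt{2K(T_\beta)}$.

\head{(iii) The best fixed score.} Under $\Gamma\le\gamma$, the best replacement for $\psi_\beta$ in (\ref{T}) has $K-1\asymp\gamma^5e^{-2\gamma}$. The best M-estimator with MAD scale has $K-1\asymp\gamma^{-3}$ (Theorem 4.3).

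\head{(iv) The best estimator.} Theorem 4.4 gives the exact exponential order of the smallest $K-1$ among all regular estimators with $\Gamma\le\gamma$.

\medskip
The criterion $K$ goes back to Hodges and Lehmann (1956), Bickel (1965), and Bickel and Lehmann (1975), which are the closest earlier works. Wu and Zuo (2009) obtained the influence function and limit distribution of $T_\beta$. To our knowledge, neither the worst case for $T_\beta$ nor the trade-off between $K$ and $\Gamma$ has been determined before.

Section 2 reviews the guarantees of standard estimators and proves two limitations of M-estimators. Section 3 describes the winsorized means we use. Section 4 contains the main results, and Section 5 concludes.

\section{Guaranteed efficiency of standard estimators}

By equivariance we may take $\theta=0$ and $s=1$. We call such an $F$ \emph{standardized}, assume this in all proofs, and write $Y=|X|$. For $b\ge2$, let $F_b\in\U$ be the standardized law under which $Y$ has density $1/2$ on $(0,1)$ and $1/(2(b-1))$ on $(1,b)$. In particular $F_2$ is uniform. For Lipschitz $r$ with $r(0)=0$,
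\begin{equation}\label{Fb}
E_bY=\frac{b+2}4,\qquad \sigma_b^2=\frac{b^2+b+2}6,\qquad 2(b-1)E_b\,r'(Y)=r(b)+(b-2)r(1).
\end{equation}

\head{(I) Order statistics.} The median has $K=3$ (Hodges and Lehmann (1956)). The $\alpha$-trimmed mean has $K=1+4\alpha$, and the $\alpha$-winsorized mean has $K=3$ (Bickel (1965)). For $\alpha<1/4$ the last two have $\Gamma=\infty$, as $F_b$ with $b\to\infty$ shows.

\head{(II) Rank and adaptive estimators.} The estimator of Hodges and Lehmann (1963) has $K=125/108$. Its influence function is $(F(x)-1/2)/\int f^2$. The infimum of $\int f^2$ over standardized $F$ is $1/8$, so $\Gamma=4$. The normal scores estimator (Chernoff and Savage (1958)) and adaptive estimators (Stone (1975)) have $K=1$, but their influence is unbounded at the normal law.

\head{(III) M-estimators with MAD scale.} Call $\psi$ a \emph{score} if it is odd, bounded and Lipschitz, and $\psi(y)/y$ is nonincreasing on $(0,\infty)$ with values in $[0,1]$. The Huber, Hampel and biweight functions are scores. The M-estimator $M_\psi$ solves $\sum_i\psi((X_i-M_\psi)/s_n)=0$. We compute $V$, $K$ and $\Gamma$ from its usual influence function $\psi(x)/E\psi'(Y)$ (Huber (1981)), with $V=\infty$ if the denominator vanishes. Huber's estimator $M_{\psi_\beta}$ results from repeating the step (\ref{T}), recentering each time, until convergence.

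\head{Claim 2.1} For every $\beta>0$, $K(M_{\psi_\beta})\ge448/405>1.106$.

\head{Proof:} For $\beta\le9/5$ the variance ratio at $F_2$ is $3-\beta\ge6/5$. For $\beta>9/5$ take $b=(5\beta-1)/4$. Then $E_b\psi_\beta'=9/10$ and $E_b\psi_\beta^2=(7\beta^2+4\beta+9)/30$, so the ratio is
\[
\frac{320}{81}\cdot\frac{7\beta^2+4\beta+9}{25\beta^2+10\beta+29}\ge\frac{320}{81}\cdot\frac7{25}=\frac{448}{405}.
\]
\pend

\head{Claim 2.2} If $\psi$ is a score and $\Gamma(M_\psi)\le\gamma$, then $K(M_\psi)-1\ge1/(32\gamma^3)$.

\head{Proof:} Suppose $K=(1+\lambda)^2$ is finite, with $1+\lambda\ge0$. Then $\psi(2)>0$, and we rescale $\psi$ so that $\psi(2)=2$. The influence function at $F_2$ is now $\psi$, so $2\le\sup\psi\le\gamma$. The function $r(y)=y-\psi(y)$ is nonpositive on $[0,2]$ and nonnegative afterwards. By Cauchy--Schwarz, $E_b[Y\psi]\le(1+\lambda)\sigma_b^2E_b\psi'$, that is,
\begin{equation}\label{CS}
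(1+\lambda)E_b\,r'\le\lambda+E_b[Yr]/\sigma_b^2 .
\end{equation}
Since $-r(y)\ge y|r(1)|$ on $[0,1]$, the case $b=2$ gives $|r(1)|/6\le-E_2[Yr]\le4\lambda/3$. So $\lambda\ge0$ and $|r(1)|\le8\lambda$.

Put $I(b)=\int_2^byr(y)\,dy$. From (\ref{Fb}) and (\ref{CS}),
\[
r(b)\le10\lambda b+6I(b)/b^2\qquad(b\ge2).
\]
Hence $(b^{-6}I)'\le10\lambda b^{-4}$, so $I(b)\le5\lambda b^6/12$ and $r(b)\le4\lambda b^4$. At $b=2\gamma$ this gives $\gamma\le64\lambda\gamma^4$. Finally $K-1\ge2\lambda$.\pend

Table 1 collects these facts and adds one case of Theorem 4.1.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
estimator & asymptotic breakdown point & $K$ & $\Gamma$\\ \hline
median & $1/2$ & $3$ & $2$\\
$\alpha$-trimmed mean, $\alpha<1/4$ & $\alpha$ & $1+4\alpha$ & $\infty$\\
$\alpha$-winsorized mean, $\alpha<1/4$ & $\alpha$ & $3$ & $\infty$\\
Hodges--Lehmann & $0.293$ & $1.157$ & $4$\\
Huber with MAD, $\beta\ge1$ & $1/2$ & $>1.106$ & $2\beta$\\
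$T_3$ & $1/2$ & $1.151$ & $4$\\ \hline
\end{tabular}
\caption{Guarantees over symmetric unimodal distributions}
\end{table}

\head{Remark 2.1} A breakdown requirement alone does not force $K>1$. The sample mean projected onto $[m_n-s_n,m_n+s_n]$ has $K=1$ and the best breakdown point, but $\Gamma=\infty$. This is why we compare estimators at equal sensitivity.

\section{Outlyingness induced winsorized means}

Let $F\in\U$ be standardized, let $S(y)=P(Y>y)$, and let $Q$ be the quantile function of $Y$. Unimodality makes $Q$ convex, with $Q(0)=0$ and $Q(1/2)=1$. So $Q(u)\le2u$ on $[0,1/2]$ and $Q(u)\ge2u$ on $[1/2,1)$. Moreover,
\begin{equation}\label{Q}
a:=Q'(0+)=\frac1{2f(0+)}\le2,\qquad\sigma^2\ge\frac43,\qquad Q'\le14\sigma\ \text{ on }[0,3/4].
\end{equation}
Indeed, $Q(u)\ge(1+k(u-1/2))_+$ for some $k\ge2$, so $\sigma^2\ge(1+k/2)^3/(3k)\ge4/3$. The supporting line at $3/4$ gives $\sigma^2\ge Q'(3/4)^2/192$.

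For a score $\psi$, define $T_\psi$ by (\ref{T}) with $\psi$ in place of $\psi_\beta$. It is a one-step estimator as in Bickel (1975), except that the step is not divided by an estimate of $E\psi'$. Its influence function is
\begin{equation}\label{IF}
\psi(x)+a\,p\sgn(x),\qquad p=E\{1-\psi'(Y)\},
\end{equation}
from which we compute $V$, $K$ and $\Gamma$. For $\psi_\beta$ we have $p=S(\beta)$. Hence $\Gamma(T_\beta)=\beta+1$ for $\beta\ge1$, the supremum being approached at $F_b$ as $b\to\infty$.

A \emph{winsorizing score} is a score that equals $y$ on $[0,1]$ and is nondecreasing and concave on $[0,\infty)$. It can be written $\psi=\int\psi_\beta\,d\nu(\beta)$, where $\nu((y,\infty))=\psi'(y+)$ defines a probability measure on $[1,\infty)$ with mean $\sup\psi$. Therefore
\[
T_\psi=\int T_\beta\,d\nu(\beta)
\]
is an average of outlyingness induced winsorized means. Any affine equivariant estimator that stays within a fixed multiple of $s_n$ from $m_n$ has breakdown point $\lfloor(n+1)/2\rfloor/n$. This covers every $T_\psi$.

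\section{Main results}

Let $X_1,\dots,X_n$ be i.i.d.\ from $F$. Let $F_n^c$ be the empirical distribution after at most $\varepsilon n$ points are replaced by arbitrary values, which may depend on the sample. We use two standard inequalities.

\head{Lemma 4.0} [Boucheron et al.\ (2013); Massart (1990)] For $L>0$, each of the following holds with probability at least $1-2e^{-L}$.
\begin{itemize}
\item[(i)] (Bernstein) The average of $n$ i.i.d.\ centered variables, bounded in absolute value by $c$ and with variance at most $v$, has absolute value at most $\sqrt{2vL/n}+2cL/(3n)$.
\item[(ii)] (Dvoretzky--Kiefer--Wolfowitz) $\sup_x|F_n(x)-F(x)|\le\sqrt{L/(2n)}$.
\end{itemize}

The first lemma is an expansion in the style of Bahadur (1966) that is uniform over $\U$. Put $h(u)=\sgn(u)Q(|u|)$ and $w=n^{-1}\sum_i\sgn(X_i)$.

\head{Lemma 4.1} Let $F\in\U$ be standardized, $L\ge1$, and $t:=\varepsilon+\sqrt{2L/n}\le1/8$. Let $m$ be the median of $F_n^c$. With probability at least $1-6e^{-L}$:
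\begin{itemize}
\item[(i)] $m=h(u)$, where $|u|\le2t$ and $|u-w|\le2\varepsilon+7t^{3/2}$;
\item[(ii)] for all $\beta>0$,
$\ \big|T_\beta(F_n^c)-\int\psi_\beta\,dF_n^c-S(\beta)m\big|\le36(\beta+5+4/\beta)\sigma t^2$.
\end{itemize}

\head{Proof:} On the event of Lemma 4.0(ii),
\begin{equation}\label{DKW}
|F_n^c(I)-F(I)|\le t\quad\text{for every interval }I.
\end{equation}
Hence $u=2F(m)-1$ satisfies $|u|\le2t$, and $m=h(u)$ satisfies $|m|\le4t$.

(i) The variables $U_i=2F(X_i)-1$ are uniform on $(-1,1)$. Let $\Xi_n$ be their empirical distribution function and $\alpha(x)=2\Xi_n(x)-1-x$. Then $w=-\alpha(0)$. The clean sample has no ties, so $|u+\alpha(u)|=|2F_n(m)-1|\le2\varepsilon+2/n$.

Let $\ell=2t$, so that $L\le n\ell/32$, and let $n'$ be the number of $U_i$ in $[-\ell,\ell]$. Apply Lemma 4.0(i) to $n'$, and Lemma 4.0(ii) conditionally to these $n'$ points. With probability at least $1-4e^{-L}$, we have $|n'-n\ell|\le2\sqrt{n\ell L}\le n\ell$, and the count in every subinterval of length $x$ is within $\sqrt{2n'L}$ of $n'x/(2\ell)$. For $x\le\ell$ this count is within $3\sqrt{n\ell L}$ of $nx/2$. Thus
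\[
|\alpha(u)-\alpha(0)|\le6\sqrt{\ell L/n}\le6t^{3/2}.
\]
Since $2/n\le t^2$, (i) follows.

(ii) By (\ref{Q}) and (\ref{DKW}), the median of the absolute values of the contaminated sample is within $14\sigma t$ of $1$. The MAD $v$ of that sample differs from it by at most $|m|$. Hence
\[
\eta:=|m|+\beta|v-1|\le18(1+\beta)\sigma t .
\]
Let $\phi_x$ be the projection onto $[x-\beta v,x+\beta v]$. Then
\[
T_\beta(F_n^c)=\int\psi_\beta\,dF_n^c+\int(\phi_m-\psi_\beta)\,d(F_n^c-F)+\int\phi_m\,dF .
\]
The function $\phi_m-\psi_\beta$ has total variation at most $2\eta$, so the middle term is at most $2\eta t$ in absolute value. By symmetry $\int\phi_0\,dF=0$, and therefore
\[
\int\phi_m\,dF=\int_0^mF\{y:|y-x|>\beta v\}\,dx .
\]
The integrand lies between $S(\beta+\eta)$ and $S(\beta-\eta)$. It is thus within $2\eta/\beta$ of $S(\beta)$: this is trivial for $\eta>\beta/2$, and otherwise holds because the density of $Y$ at $y$ is at most $1/y$. The total error is at most $(2+8/\beta)\eta t$, which proves (ii).\pend

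\head{Corollary 4.1} Every $T_\beta$ with $\beta>0$, and every $T_\psi$ with a winsorizing score, is regular with influence function (\ref{IF}).

\head{Proof:} Take $\varepsilon=0$ and any fixed $L$ in Lemma 4.1, and use $h(u)/u\to a$ as $u\to0$. For $T_\psi$, integrate (ii) with respect to $\nu$.\pend

The variance of (\ref{IF}) is not linear in $F$, and the cutoff depends on $F$ through its MAD. We deal with both difficulties by splitting the law of $Y$ at its median. For a law $G$ on $(0,\infty)$, put $p=\int(1-\psi')\,dG$, $A=\int\psi\,dG$, $J=\int\psi^2\,dG$, $\sigma^2(G)=\int y^2dG$, and
\[
W(G)=\int(\psi+2p)^2dG=J+4pA+4p^2,\qquad W^M(G)=J/(1-p)^2 .
\]
If $G$ is the law of $Y$, then $V(M_\psi,F)=W^M(G)$ and $V(T_\psi,F)\le W(G)$, with equality when $a=2$. For $0<b_0\le1<b$, let $G_{b_0,b}$ be the equal mixture of the uniform laws on $(0,b_0)$ and $(1,b)$. These laws need not be unimodal.

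\head{Lemma 4.2} Let $G$ be the law of $Y$ under a standardized $F\in\U$. There are independent $B_0\in(0,1]$ and $B>1$, with $EB\ge2$, such that $G=E\,G_{B_0,B}$. For every winsorizing score,
\[
W(G)\le E\,W(G_{B_0,B}),\qquad W^M(G)\le E\,W^M(G_{B_0,B}).
\]

\head{Proof:} A nonincreasing density is a mixture of uniform densities with the same left endpoint (Khintchine's representation). Apply this to $Y$ given $Y<1$ and to $Y$ given $Y>1$. Since $Q(u)\ge2u$ on $[1/2,1)$, we have $(1+EB)/2=E(Y\mid Y>1)\ge3/2$.

At $G_{b_0,b}$, the quantity $p\in[0,1/2]$ does not depend on $b_0$. Each of $p,A,J$ is nondecreasing in $b$, because $1-\psi'$, $\psi$ and $\psi^2$ are nondecreasing. The inequalities of Chebyshev (for similarly ordered functions) and Jensen give
\[
Ep\,EA\le E(pA),\qquad(Ep)^2\le Ep^2,\qquad\frac{EJ}{(1-Ep)^2}\le EJ\;E\frac1{(1-p)^2}\le E\frac J{(1-p)^2}.
\]
\pend

For $\beta\ge1$ and $b\ge\max\{2,\beta\}$ define
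\begin{equation}\label{R}
R_\beta(b)=\frac{\beta^2+\beta+2+(2\beta^2+2\beta+5)q+3(\beta+1)q^2}{b^2+b+2},\qquad q=\frac{b-\beta}{b-1}.
\end{equation}
Let $\beta_0=1.447\ldots$ be the root in $(1,2)$ of $37\beta^3-126\beta^2-72\beta+256$.

\head{Theorem 4.1} We have $K(T_\beta)=K(\beta)$, where
\[
K(\beta)=\begin{cases}3-\dfrac{3\beta^2}4+\dfrac{\beta^3}8,&0<\beta\le\beta_0,\\[2ex]
\displaystyle\max_{b\ge\max\{2,\beta\}}R_\beta(b),&\beta>\beta_0.\end{cases}
\]
The worst case is attained at the uniform law in the first case, and at $F_b$ for a maximizing $b>2$ in the second. For $\psi=\psi_\beta$, the stronger bound $W(G)\le K(\beta)\sigma^2$ holds for every standardized $F\in\U$. As $\beta\to\infty$, $K(\beta)-1\sim3/(4\beta^2)$.

\head{Proof:} Let $\beta\le1$. Then $\min\{Q(u),\beta\}\le\min\{2u,\beta\}$ and $S(\beta)\le1-\beta/2$. So the uniform law maximizes $W$, and by (\ref{Q}) it minimizes $\sigma^2$. It has $a=2$, and its variance ratio is $1+3p-p^3$ with $p=1-\beta/2$, which is the stated cubic.

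Now let $\beta>1$ and let $k$ be the maximum of (\ref{R}). It exists because $R_\beta(b)\to0$ as $b\to\infty$. For $\beta\le2$, $R_\beta(2)$ equals the same cubic, and for $\beta\ge2$, $R_\beta(\beta)=1$. Thus $k\ge1$. Put $D(b_0,b)=W(G_{b_0,b})-k\sigma^2(G_{b_0,b})$. By Lemma 4.2, the upper bound follows from $E\,D(B_0,B)\le0$.

For $b\le\beta$ nothing is winsorized, so $W=\sigma^2$ and $D\le0$. For $b\ge\beta$ we have $2p=q$, and integration gives
\[
4A=b_0+\beta+1+(\beta-1)q,\qquad6J=b_0^2+\beta^2+\beta+1+(2\beta^2-\beta-1)q .
\]
Therefore
\begin{equation}\label{Wb}
6W=b_0^2+\beta^2+\beta+1+v_1q+v_2q^2,\qquad6\sigma^2=b_0^2+b^2+b+1,
\end{equation}
where $v_1=2\beta^2+2\beta+2+3b_0\ge v_2=3(\beta+1)$. In particular $R_\beta(b)$ is the variance ratio at $F_b$, so $K(T_\beta)\ge k$.

\emph{The range $b\ge\max\{2,\beta\}$.} Since $b-\beta=q(b-1)$,
\begin{equation}\label{R1}
R_\beta(b)-1=q\,\frac{2\beta^2+2\beta+5+3(\beta+1)q-(b-1)(b+\beta+1)}{b^2+b+2}.
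\end{equation}
As $q\le b-\beta$, the numerator of the fraction is at most
\[
3b+6-(b-\beta)^2\le\tfrac32(b^2+b+2).
\]
Hence $R_\beta(b)-1\le3q/2$. By (\ref{Wb}), the derivative of $6W-6R_\beta(b)\sigma^2$ in $b_0$ is $3q-2(R_\beta(b)-1)b_0\ge0$. The function vanishes at $b_0=1$, so $W\le R_\beta(b)\sigma^2$ and $D\le0$. This proves the upper bound when $\beta\ge2$.

\emph{The case $1<\beta<2$.} Here $D$ may be positive for $\beta<b<2$. However, $D(b_0,\cdot)$ is concave on $[\beta,\infty)$, because $\sigma^2$ is convex in $b$ and
\[
\frac{d^2}{db^2}(v_1q+v_2q^2)=\frac{2(\beta-1)}{(b-1)^3}\,(v_2-v_1-3v_2q)\le0 .
\]
Also $\bar b:=E(B\mid B>\beta)\ge EB\ge2$. Jensen's inequality gives
\[
E\{D(b_0,B)\mid B>\beta\}\le D(b_0,\bar b)\le0 .
\]
By independence, $E\,D(B_0,B)\le0$. Thus $K(T_\beta)=k$.

The same concavity shows, for $1<\beta\le2$, that $b=2$ is a maximizer exactly when $R_\beta'(2)\le0$. Differentiation gives $64R_\beta'(2)=-(37\beta^3-126\beta^2-72\beta+256)$. The cubic decreases on $[1,2]$, so the condition is $\beta\le\beta_0$.

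Finally put $b=\beta+x$. The numerator in (\ref{R1}) becomes $3\beta(1-x)+6-x^2+3(\beta+1)q$. For $\beta\ge10$ it is negative when $x\ge3$. On $[0,3]$, $\beta^2(R_\beta(\beta+x)-1)\to3x(1-x)$ uniformly, and the maximum of the limit is $3/4$.\pend

\head{Remarks 4.1}
\begin{itemize}
\item[(i)] Numerical evaluation of the formula gives:
\[
\begin{array}{c|cccccc}
\beta&1&2&3&4&5&10\\ \hline
1/K(\beta)&0.421&0.725&0.869&0.927&0.955&0.991
\end{array}
\]
So $T_3$ has the same sensitivity as the Hodges--Lehmann estimator, a slightly better efficiency guarantee, and a higher breakdown point.
\item[(ii)] For large $\beta$, the least favorable law extends about half a MAD beyond the cutoff. By Claim 2.1, the limit $K(\beta)\to1$ is lost if the winsorization is iterated.
\end{itemize}

The same constant governs finite samples.

\head{Theorem 4.2} Let $F\in\U$, $\beta\ge1$, $\delta\in(0,1)$, $L=\log(10/\delta)$ and $t=\varepsilon+\sqrt{2L/n}<1/2$. With probability at least $1-\delta$,
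\[
|T_\beta(F_n^c)-\theta|\le\sigma\sqrt{\frac{2K(\beta)L}n}+2(\beta+1)s\varepsilon+7st^{3/2}+\frac{400\beta\sigma t^2}{\sqrt{1-2t}} .
\]
The statement is false with any smaller number in place of $K(\beta)$.

\head{Proof:} Suppose first that $t\le1/8$. Let $p=S(\beta)\le1/2$ and $Z=n^{-1}\sum_i\psi_\beta(X_i)$, so that $|\int\psi_\beta\,dF_n^c-Z|\le2\beta\varepsilon$. On the event of Lemma 4.1, $m=\kappa u$ for a random $\kappa\in[0,2]$. Since $p\kappa\le1$,
\[
|T_\beta(F_n^c)|\le|Z+p\kappa w|+2(\beta+1)\varepsilon+7t^{3/2}+360\beta\sigma t^2 .
\]
Now $|Z+p\kappa w|\le\max\{|Z|,|Z+2pw|\}$. Both $Z$ and $Z+2pw$ are averages of i.i.d.\ centered variables bounded by $\beta+1$, with variance at most $W(G)\le K(\beta)\sigma^2$. By Lemma 4.0(i), with probability at least $1-4e^{-L}$ the maximum is at most $\sigma\sqrt{2K(\beta)L/n}+\beta t^2$. The total failure probability is at most $10e^{-L}=\delta$.

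Suppose next that $t>1/8$, and put $\xi=2\sigma/\sqrt{1-2t}$. By Chebyshev's inequality and (\ref{DKW}), more than half of the contaminated sample lies in $[-\xi,\xi]$. Its median is then in that interval, and its MAD is at most $2\xi$. So $|T_\beta(F_n^c)|\le3\beta\xi\le384\beta\sigma t^2/\sqrt{1-2t}$.

For sharpness, take $\varepsilon=0$ and a least favorable $F$. By Corollary 4.1, $\sqrt n\,T_\beta/\sigma$ converges in law to $N(0,K(\beta))$. Let $n\to\infty$ and then $\delta\to0$.\pend

\head{Remarks 4.2}
\begin{itemize}
\item[(i)] Theorem 4.1 of Zuo (2021) concerns the functional $T_\beta(F)$ and does not assume symmetry. Its bound involves unspecified Lipschitz constants of two quantile functions and allows contamination up to $25\%$. On $\U$, Theorem 4.2 removes those constants and extends the range to $50\%$.
\item[(ii)] Let $\varepsilon=0$ and $\beta=\beta_n\to\infty$. The bound is then $(1+o(1))\sigma\sqrt{2L/n}$, uniformly over $\U$, whenever $L=o(n/\beta_n^2)$. Lee and Valiant (2022) obtain the constant $\sqrt2$ under finite variance alone, with an estimator tuned to $\delta$; see also Rubtsov (2026). Devroye et al.\ (2016) give estimators for symmetric laws that do not depend on $\delta$, with a larger constant. On $\U$, $T_{\beta_n}$ has the constant $\sqrt2$, needs no $\delta$, and has the best breakdown point.
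\end{itemize}

We next optimize the score. Here $\asymp$ means that the ratio of the two sides lies between positive absolute constants for all large $\gamma$.

\head{Theorem 4.3} With infima over scores $\psi$,
\[
\text{(a)}\ \inf_{\Gamma(T_\psi)\le\gamma}K(T_\psi)-1\asymp\gamma^5e^{-2\gamma},\qquad
\text{(b)}\ \inf_{\Gamma(M_\psi)\le\gamma}K(M_\psi)-1\asymp\gamma^{-3}.
\]
Both orders are attained by winsorizing scores.

\head{Proof:} Write $r(y)=y-\psi(y)$, and let $C$ denote absolute constants.

\emph{Lower bound in (a).} Let $\lambda=K(T_\psi)-1$. At $F_b$, the influence function on $(0,\infty)$ is $y-r(y)+q$, where $q=2E_b\,r'\ge r(b)/(b-1)\ge0$. In particular $\sup\psi\le\gamma$. Expanding the square and dropping $E_b(q-r)^2$ gives
\begin{equation}\label{lin}
q\,E_bY-E_b[Yr]\le\lambda\sigma_b^2/2 .
\end{equation}
Recall that $r(y)/y$ is nondecreasing. At $b=2$ we have $q=r(2)$ and $E_2[Yr]\le2r(2)/3$. Hence $r(2)\le2\lambda$, and $0\le r(y)\le\lambda y$ on $[0,2]$. With $I(b)=\int_2^byr\,dy$, multiplying (\ref{lin}) by $4(b-1)$ now gives
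\[
(b+2)r(b)\le2I(b)+\lambda(b^3+3b+10)/3\le2I(b)+\lambda b^3 .
\]
So $I'\le2bI/(b+2)+\lambda b^3$. The integrating factor $e^{-2b}(b+2)^4$ yields $I(b)\le C\lambda e^{2b}(b+2)^{-4}$, and then $r(b)\le C\lambda e^{2b}(b+2)^{-5}$. The bound follows from $r(\gamma+2)\ge2$.

\emph{Upper bound in (a).} For a winsorizing score, put $I_1(b)=\int_1^b(yr-r^2/2)\,dy\ge0$. At $G_{b_0,b}$,
\begin{equation}\label{pJ}
2p=\frac{r(b)}{b-1},\qquad J=\sigma^2-\frac{I_1(b)}{b-1},\qquad A\le\frac{b+2}4 .
\end{equation}
Hence $(b-1)(W-\sigma^2)\le\Delta(b):=(b+2)r(b)/2+r(b)^2/(b-1)-I_1(b)$. Where $r>0$,
\begin{equation}\label{Dp}
\frac{2\Delta'}{r}\le\Big(b+2+\frac{4r}{b-1}\Big)\frac{r'}r-(2b-1-r).
\end{equation}
Let $\zeta=\gamma-1\ge8$ and $\rho(y)=2-5/(y+2)-4/\zeta$. On $[4,\zeta]$, $\rho$ is increasing with values in $[2/3,2]$, and $\rho(\zeta)\ge1$. Define a continuous $r$ that vanishes on $[0,1]$, is linear on $[1,4]$, has slope $1$ on $[\zeta,\infty)$, and satisfies
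\[
r(y)=\frac1{\rho(\zeta)}\exp\Big(-\int_y^\zeta\rho\Big),\qquad4\le y\le\zeta .
\]
It is convex, since $r'=\rho r$ increases to $1$ on $[4,\zeta]$ and $\rho(4)\ge1/3$. So $\psi$ is a winsorizing score, and $\Gamma(T_\psi)\le\zeta+1=\gamma$.

On $[4,\zeta]$ the ratio $r(b)/(b+2)$ increases, so $r(b)\le(b+2)/\zeta$. The right side of (\ref{Dp}) is therefore at most $-4(b+2)/\zeta+11r/3\le0$. On $[\zeta,\infty)$ that side equals $(b+2)/r+4/(b-1)-(2b-1-r)$ with $r=b-\sup\psi$, and each of these three terms decreases. So $\Delta$ is nonincreasing on $[4,\infty)$.

For $1<b\le4$ we have $\Delta(b)/(b-1)\le2r(4)$, and this bound thus holds for all $b>1$. Lemma 4.2 and $\sigma^2\ge1$ give
\[
K(T_\psi)-1\le2r(4)\le2e^{12-2\zeta}\Big(\frac{\zeta+2}6\Big)^5 .
\]

\emph{Part (b).} The lower bound is Claim 2.2. For the upper bound, (\ref{pJ}) shows that $W^M/\sigma^2$ at $G_{b_0,b}$ is largest at $b_0=1$. Use the formula for $\sigma_b^2$ in (\ref{Fb}) for all $b>1$. Since $(1-p)^2\ge1-2p$ and $\sigma_b^2(1-p)^2\ge1/6$,
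\[
\frac{W^M}{\sigma^2}-1\le\frac{\Lambda(b)_+}{b-1},\qquad\Lambda(b):=(b^2+b+2)r(b)-6I_1(b),
\]
and $\Lambda'=(b^2+b+2)r'-(4b-1)r+3r^2$.

Let $\zeta=\gamma/2\ge11$. Define a continuous $r$ that vanishes on $[0,1]$, is linear on $[1,6]$, has slope $1$ beyond $\zeta-5$, and satisfies
\[
r(y)=(y+5)\omega,\qquad\omega=\frac{(y+5)^3}{2\zeta^3+(y+5)^3}\le\frac13,\qquad6\le y\le\zeta-5 .
\]
There $r'=4\omega-3\omega^2$ increases to $1$, and $r'(6+)\ge r(6)/5$. So $\psi$ is a winsorizing score, and $\Gamma(M_\psi)\le2\sup\psi\le\gamma$. On $[6,\zeta-5]$, using $\omega\le1/3$,
\[
\Lambda'/\omega\le3(b^2+b+2)+(b+5)^2-(4b-1)(b+5)=36-6b\le0 .
\]
Beyond $\zeta-5$ we have $\Lambda''=2(1-\sup\psi)\le0$. So $\Lambda$ is nonincreasing on $[6,\infty)$, and $\Lambda(b)_+/(b-1)\le44\,r(6)/5\le C\zeta^{-3}$ for all $b>1$. Lemma 4.2 completes the proof.\pend

The weights of the average in Theorem 4.3(a) are fixed in advance. Letting the data choose them, and allowing small negative weights, gives the best exponent possible for any estimator. Let $z=0.6744\ldots$ be the upper quartile of $N(0,1)$.

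\head{Theorem 4.4} With the infimum over all regular estimators,
\[
\inf_{\Gamma(T)\le\gamma}K(T)-1=\exp\Big\{-\Big(\frac{z^2}2+o(1)\Big)\gamma^2\Big\}\qquad(\gamma\to\infty).
\]
This order is attained by a data-driven affine combination of finitely many $T_\beta$. It has breakdown point $\lfloor(n+1)/2\rfloor/n$ and, for fixed $\gamma$, is computable in linear time.

\head{Proof:} The lower bound is the classical obstruction at the normal model (Hampel (1974)). At $N(0,1)$, whose MAD is $z$, equivariance and Le Cam's third lemma give $E[X\,\mathrm{IF}(X)]=1$. Hence
\[
V-1=E(\mathrm{IF}(X)-X)^2\ge E(|X|-z\gamma)_+^2\ge P(|X|>z\gamma+1).
\]

\emph{Step 1: the estimator.} Let $N=\lfloor\gamma\rfloor-3\ge2$ and $c_j=\sqrt{j/N}$ for $0\le j\le N^3$. Let $\mathcal T_N$ consist of the estimators
\[
T_{c_j}\quad\text{and}\quad T_N\pm\frac{T_{c_j}-T_N}N,\qquad1\le j\le N^3 .
\]
On $(0,\infty)$ the influence function of $T_c$ is $\chi_c(y)=\min\{y,c\}+aS(c)$, which lies in $[0,N+1]$ for $c\le N$. So every member of $\mathcal T_N$ has sensitivity at most $(N+1)(1+1/N)\le\gamma$.

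Estimate the standardized variance of each $T\in\mathcal T_N$ by the plug-in value $\hat V(T)$. Here the law of $Y$ is replaced by the empirical law of $|X_i-m_n|/s_n$, and $a$ is replaced by
\[
\hat a=\frac{n\,\big(X_{(\lceil n/2\rceil+k)}-X_{(\lfloor n/2\rfloor+1-k)}\big)}{4k\,s_n},\qquad k=\lfloor n^{3/4}/2\rfloor .
\]
The two order statistics are $h(\pm(1+o_P(1))2k/n)$, so $\hat a\to a$ in probability. By the Glivenko--Cantelli theorem each $\hat V(T)$ is consistent. It is also affine invariant.

Let $\hat T_N$ be the convex combination of the members of $\mathcal T_N$ with weights proportional to $(\min\hat V+e^{-N^2}-\hat V(T))_+$. Put $\hat T_N=m_n$ if $s_n=0$ or $n\le2$. This estimator is affine equivariant, is computable in linear time, and lies within $(N+2)s_n$ of $m_n$. Its weights converge in probability to constants. So it is regular with $\Gamma(\hat T_N)\le\gamma$, and by convexity
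\[
V(\hat T_N,F)-\sigma^2\le D_N(F)+e^{-N^2},\qquad D_N(F):=\min_{T\in\mathcal T_N}V(T,F)-\sigma^2 .
\]
It remains to prove $\log D_N\le-(z^2/2+o(1))N^2$ along any sequence of standardized laws in $\U$ with $N\to\infty$ and $D_N>0$. We suppress the dependence of the law on $N$.

\emph{Step 2: such laws have Gaussian tails.} We have $\sigma^2<V(T_1,F)\le4$, so $\tau:=a\,EY\le4$. Put $H(c)=E(Y^2-c^2)_+$. For $j\ge1$,
\[
0<V(T_{c_j},F)-\sigma^2\le\{2\tau+4S(c_j)\}S(c_j)-H(c_j),\qquad H(c_{j-1})-H(c_j)\ge S(c_j)/N .
\]
Since $H(0)\le4$ and $2\tau+4S\le12$, these inequalities imply
\begin{equation}\label{H}
H(c_j)\le4\prod_{i=1}^j\Big(1+\frac1{N\{2\tau+4S(c_i)\}}\Big)^{-1}\le4e^{-c_j^2/13}
\end{equation}
and
\begin{equation}\label{DN}
D_N\le12S(N)\le12N\,H(c_{N^3-1}).
\end{equation}

\emph{Step 3: such laws converge to the normal.} By (\ref{H}) the variables $Y^2$ are uniformly integrable. Take any subsequence along which $Y$ converges in law to some $Y_*$ and $\tau\to\tau_*$. In $L^2$, all $\chi_c(Y)$ have norm at most $4$, and
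\[
\|\chi_N(Y)-Y\|\le2S(N)+H(N)^{1/2}=O(N^{-2}).
\]
Therefore, uniformly over grid points $c>0$,
\[
\sigma^2<\Big\|\chi_N\pm\frac{\chi_c-\chi_N}N\Big\|^2=\sigma^2\pm\frac2NE[Y(\chi_c(Y)-Y)]+O(N^{-2}).
\]
Using both signs,
\[
\tau S(c)-E[Y(Y-c)_+]=E[Y(\chi_c(Y)-Y)]=O(1/N).
\]
The grids become dense. Passing to the limit at continuity points and using right continuity, we get
\begin{equation}\label{Stein}
\tau_*P(Y_*>c)=E[Y_*(Y_*-c)_+]\qquad(c>0).
\end{equation}
Since $P(Y_*\ge1)\ge1/2$, we have $\tau_*>0$. The densities of $Y$ are bounded by $1/a\le2/\tau$, so $Y_*$ has no atoms and $P(Y_*>1)=1/2$.

Differentiating (\ref{Stein}) shows that $Y_*$ has a density $g$ with $\tau_*g(c)=\int_c^\infty yg(y)\,dy$, and hence $\tau_*g'=-cg$. Thus $Y_*$ is distributed as $|N(0,\tau_*)|$. Its median is $1$, so $\tau_*=1/z^2$. As the subsequence was arbitrary, $\tau\to1/z^2$.

\emph{Step 4: the exponent.} For $i\ge N^2$ we have $S(c_i)\le4/c_i^2\le4/N$. So the logarithm of each such factor in (\ref{H}) is $-(z^2/2+o(1))/N$, uniformly in $i$. The product for $j=N^3-1$ contains $N^3-N^2$ of these factors, and the others are at most $1$. Now (\ref{DN}) gives $\log D_N\le-(z^2/2+o(1))N^2$.\pend

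\section{Concluding Remarks}

\textbf{One step versus full iteration.} One-step estimators are usually treated as convenient approximations to M-estimators. For the criterion $K$ at large sensitivity, the unnormalized step (\ref{T}) is exponentially better. An M-estimator compensates for clipping by rescaling its whole influence function, at a cost of about $2p\sigma^2$. The winsorized mean adds a multiple of the median's influence function, at a cost of at most about $4ps\,E|X-\theta|$. The second cost is much smaller when $\sigma$ is large compared with $s$.

\head{Assumptions on $F$.} Symmetry gives all the estimators a common target. Unimodality, or some substitute for it, is needed as well. Start from a law with $S(\beta)>0$ and thin its density near the center. Then $a\to\infty$ in (\ref{IF}), so the worst-case ratio of $T_\beta$ over all symmetric laws is infinite.

\head{Some open problems.} Theorems 4.3 and 4.4 concern asymptotic variances, and we have not determined how large $n$ must be for $\hat T_N$ to realize its advantage. The exact constants in Theorem 4.3 and the subexponential factor in Theorem 4.4 remain open. So does the analogue of Theorem 4.1 for winsorization by projection outlyingness in higher dimensions.

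\end{document}
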